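\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
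\newcommand{\bh}{\mathbf{h}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\od}{\chi_{\mathrm{od}}}
\newcommand{\dg}{\chi_{\mathrm{d}}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\Qo}{Q_{\mathrm{o}}}
\newcommand{\Qd}{Q_{\mathrm{d}}}

\title{\bf The critical Sobolev exponent for log-determinants\\ of Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\parbox{15cm}{\small{\bf Abstract:} For real symmetric Wigner matrices with entries of finite variance, we give a necessary and sufficient condition for the normalized log-determinant and eigenvalue counting fields on a bulk interval to be tight in $H^s$, for each $s<1/2$. If the off-diagonal entries have a power tail of exponent $2<\alpha<4$, the fields divided by $N^{1-\alpha/4}$ converge in $H^s$ exactly when $s<1-\alpha/4$, although their Gaussian limits are real analytic.}
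\end{center}

\section{Introduction}

Let $H_N$ be an $N\times N$ real symmetric Wigner matrix, scaled so that its eigenvalues $\lambda_1,\dots,\lambda_N$ follow the semicircle law on $[-2,2]$. If the entries have four moments and $f$ is regular enough, the linear statistic
\[
\mathcal N_N(f)=\Tr f(H_N)-\E\Tr f(H_N)
\]
has a Gaussian limit without any normalization \cite{Joh98,LP09,Shc11}. For smooth entry distributions and test functions supported in the bulk, Landon and Sosoe \cite{LS22} showed that any Sobolev regularity above $1/2$ is enough.

The log-determinant field and the counting field,
\begin{equation}\label{eq:fields}
\begin{aligned}
X_N^{\log}(E)&=\log|\det(H_N-E)|-\E\log|\det(H_N-E)|,\\
X_N^{\cnt}(E)&=\#\{j:\lambda_j\le E\}-\E\#\{j:\lambda_j\le E\},
\end{aligned}
\end{equation}
lie just outside the scope of these results, and are studied as random elements of Sobolev spaces. This point of view goes back to Hughes, Keating and O'Connell \cite{HKO01} for Haar unitary matrices. Fyodorov, Khoruzhenko and Simm \cite{FKS16} obtained convergence of the GUE log-determinant in $H^s$ for $s<-1/2$. Recently Cipolloni and Lopatto \cite{CL26} proved that, on a compact interval $I\subset(-2,2)$, both fields converge to log-correlated Gaussian fields in $H^s(I)$ for every $s<0$, provided that the entries have smooth sub-Gaussian densities.

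We ask how far the topology and the hypotheses in that theorem can be pushed. For light tails the range $s<0$ cannot be enlarged, simply because the limit is not a function. Heavier tails give a different picture. Suppose that the entries have a power tail of exponent $\alpha\in(2,4)$. Benaych-Georges and Maltsev \cite{BM16} showed that $\Tr(H_N-z)^{-1}$, at fixed nonreal $z$, then has Gaussian fluctuations of order $N^{1-\alpha/4}$, and Lodhia and Maltsev \cite{LM20} computed their covariance in closed form. The corresponding Gaussian fields are real analytic on $(-2,2)$, so the limit no longer indicates where Sobolev convergence should stop.

We show that it stops at
\[
s=1-\frac{\alpha}{4}.
\]
That is, the normalized fields converge in $H^s(I)$ below this exponent, and do not converge at or above it. This follows from a criterion that requires only a finite variance. With an explicit normalization $\sigma_N$, determined by the entry distribution and by the choice of field, the normalized field is tight in $H^s(I)$ for all $s<0$. It is tight in $L^2(I)$ if and only if $\log N=o(\sigma_N^2)$, and in $H^s(I)$ with $0<s<1/2$ if and only if $N^s=o(\sigma_N)$. The criterion also covers logarithmic refinements of these spaces. For diagonal entries with variance $2$ and four moments, we show in addition that the conclusion of \cite{CL26} holds if and only if the off-diagonal fourth moment is finite. All of our results concern real symmetric matrices and the bulk of the spectrum.

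The proof rests on two estimates for the trace of the resolvent at distance $\eta$ from the bulk. Its variance is $O(\eta^{-2}+\sigma_N^2\eta^{-1})$, with no logarithmic loss, and it fluctuates by at least a constant times $\eta^{-1}$, with probability bounded below, when $N^{-1}\ll\eta\ll\sigma_N^{-2}$. Thus rough fluctuations persist underneath the smooth limit, up to frequency $N$, and they set the threshold. Related estimates are known under stronger hypotheses: see \cite{CMS15} for an optimal local law with sub-Gaussian entries, \cite{GNT20} and \cite{Agg19} for local laws with four moments and with more than two moments, and \cite{HK17} for the mesoscopic central limit theorem with more than four moments. For a single determinant of a non-symmetric matrix, transitions beyond the fourth moment were found in \cite{LSSX26}.

With heavy tails, the usual self-consistent equation for the trace is not accurate enough for these estimates. We use instead an equation for a one-parameter family of averages of the diagonal resolvent entries, based on a Bessel function identity employed in \cite{KSV04,BGM14}. We also borrow the descent in $\eta$ from \cite{CMS15} and a concentration argument from \cite{Cha07}. The passage from resolvent variances to Sobolev bounds is in the spirit of \cite{Joh98,Shc11}.

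\subsection*{Notations and conventions}

We fix $I=[a,b]\subset(-2,2)$ with $a<b$. As in \cite{CL26}, we use the Dirichlet basis
\[
e_k(E)=\sqrt{\frac{2}{b-a}}\,\sin\bigl(\sqrt{\mu_k}\,(E-a)\bigr),\qquad \mu_k=\Bigl(\frac{\pi k}{b-a}\Bigr)^2,\qquad k\ge1 .
\]
Given positive weights $w=(w_k)_{k\ge1}$, let $H_w(I)$ be the Hilbert space of formal series $u=\sum u_ke_k$ with $\sum w_ku_k^2<\infty$. A function $u\in L^2(I)$ is identified with the series with coefficients $u_k=\ip{u}{e_k}=\int_Iue_k$. For $w_k=(1+\mu_k)^s$ we write $H^s(I)$. When $s<0$ these are the spaces of \cite{CL26}. When $0\le s<1/2$ they are the usual Sobolev spaces and carry no boundary condition.

For a random variable $Y$ we write $\|Y\|_p=(\E|Y|^p)^{1/p}$. The constants $c,C$ may depend on $I$, on the entry distributions, and on parameters that have been fixed, but not on $N\geq 2$. The symbol $\star$ stands for either $\log$ or $\cnt$. Finally, $m=m(z)$ is the solution of $m=-1/(z+m)$ with $\im m>0$, extended continuously from the upper half-plane to $(-2,2)$.

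\section{Main Results}\label{s:main}

We work throughout under the following assumption, which allows discrete distributions.

\begin{assumption}\label{ass}
The matrix $H_N=(H_{ij})$ is real symmetric, and the entries $(H_{ij})_{i\le j}$ are independent. For $i<j$ the variable $\sqrt NH_{ij}$ has the law of $\od$, and $\sqrt NH_{ii}$ has the law of $\dg$. These two laws do not depend on $N$, and
\[
\E\od=\E\dg=0,\qquad \E\od^2=1,\qquad \E\dg^2<\infty .
\]
\end{assumption}

By Fubini's theorem, the fields \eqref{eq:fields} are defined for almost every $E$ and belong to $L^2(I)$. With $h=N^{-1/2}\od$, we define their normalizations by
\begin{equation}\label{eq:sigma}
(\sigma_N^{\cnt})^2=N^2\,\E\min(h^4,1),\qquad (\sigma_N^{\log})^2=N^2\,\E\log^2(1+h^2),
\end{equation}
and from now on we abbreviate $\sigma_N=\sigma_N^{\cnt}$. We have $c\le\sigma_N\le C\sigma_N^{\log}$. Since $\log^2(1+r)\le\min(r,r^2)$, dominated convergence gives $\sigma_N^{\star}=o(\sqrt N)$. Both normalizations are bounded if $\E\od^4<\infty$, and both tend to infinity otherwise.

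\begin{definition}[Admissible weights]
A positive sequence $w$ is admissible if there are $C>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq:admissible}
C^{-1}(l/k)^{-C}\le w_l/w_k\le C(l/k)^{\theta},\qquad 1\le k\le l .
\end{equation}
\end{definition}

For instance, $w_k=k^{2s}\log^p(k+1)$ is admissible for all $s<1/2$ and $p\in\R$. Our first theorem decides tightness for every admissible weight.

\begin{theorem}\label{thm:criterion}
Let $H_N$ satisfy Assumption~\ref{ass}, let $w$ be admissible, and let $\star\in\{\log,\cnt\}$. Then $X_N^\star/\sigma_N^\star$ is tight in $H_w(I)$ if and only if
\begin{equation}\label{eq:criterion}
\lim_{K\to\infty}\ \limsup_{N\to\infty}\ \frac{1}{(\sigma_N^\star)^2}\sum_{K\le k\le N}\frac{w_k}{k}=0 .
\end{equation}
In particular, it is tight in $H^s(I)$ for every $s<0$. It is tight in $L^2(I)$ if and only if $\sqrt{\log N}=o(\sigma_N^\star)$. For $0<s<1/2$, it is tight in $H^s(I)$ if and only if $N^s=o(\sigma_N^\star)$.
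\end{theorem}

We prove Theorem~\ref{thm:criterion} in Section~\ref{s:criterion}. As an illustration, tightness in $L^2(I)$ holds if $t^4\Pbb(|\od|>t)\to\infty$, and fails if this quantity is bounded.

To describe the limit for power tails, set for $r\ge0$
\begin{equation}\label{eq:psi}
\psi(r,z)=\log\bigl(1-r\,m(z)^2\bigr),\qquad \psi_{\log}=\re\psi,\qquad \psi_{\cnt}=-\frac1\pi\im\psi .
\end{equation}
We use the principal branch, which is possible because $m^2\notin[0,\infty)$.

\begin{theorem}\label{thm:heavy}
Let $H_N$ satisfy Assumption~\ref{ass}, and suppose that $\Pbb(|\od|>t)\sim\mathfrak c\,t^{-\alpha}$ as $t\to\infty$, where $2<\alpha<4$ and $\mathfrak c>0$. For $s\in\R$ and $\star\in\{\log,\cnt\}$,
\[
N^{\alpha/4-1}X_N^\star\ \text{ converges in law in }H^s(I)\qquad\Longleftrightarrow\qquad s<1-\frac\alpha4 .
\]
More generally, for admissible $w$, convergence in $H_w(I)$ holds if and only if $w_k=o(k^{2-\alpha/2})$. The limit is the centered Gaussian field with covariance kernel
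\begin{equation}\label{eq:heavykernel}
\frac{\mathfrak c\,\alpha}{4}\int_0^\infty\psi_\star(r,E)\,\psi_\star(r,E')\,\frac{dr}{r^{1+\alpha/2}},
\end{equation}
and it has a real analytic version on $(-2,2)$.
\end{theorem}

We prove Theorem~\ref{thm:heavy} in Section~\ref{s:heavy}. The limit is the integrated boundary value of the process of \cite{BM16}, and an integral representation of the type \eqref{eq:heavykernel} appears in \cite[Section~4]{LM20}. What is new is the convergence on the real axis and its exact range. The limit belongs to $H^s(I)$ for every $s<1/2$, and so does each $X_N^\star$ by Lemma~\ref{lem:dyadic}. The threshold is therefore visible only along the sequence. It increases from $0$ at $\alpha=4$ to $1/2$ at $\alpha=2$, the latter being the regularity of the Brownian bridge that arises for independent points.

We finally turn to the fields without normalization. Let $s_4=\E\od^4-3$ when this is finite. The covariance kernels found in \cite{CL26} are
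\begin{align*}
K_{\log}(E,E')&=-\log|E-E'|+\frac{s_4}{8}(2-E^2)(2-E'^2),\\
K_{\cnt}(E,E')&=\frac1{\pi^2}\log\frac{4-EE'+\sqrt{4-E^2}\sqrt{4-E'^2}}{2|E-E'|}+\frac{s_4}{8\pi^2}EE'\sqrt{4-E^2}\sqrt{4-E'^2}.
\end{align*}

\begin{theorem}\label{thm:light}
Let $H_N$ satisfy Assumption~\ref{ass} with $\E\dg^2=2$ and $\E\dg^4<\infty$, let $w$ be admissible, and let $\star\in\{\log,\cnt\}$. Then $X_N^\star$ converges in law in $H_w(I)$ if and only if
\[
\E\od^4<\infty\qquad\text{and}\qquad\sum_{k\ge1}\frac{w_k}{k}<\infty .
\]
In that case the limit is centered Gaussian with covariance kernel $K_\star$.
\end{theorem}

We prove Theorem~\ref{thm:light} in Section~\ref{s:light}. It contains both main theorems of \cite{CL26}. For $w_k=\log^{-p}(k+1)$, the condition on the weight reads $p>1$.

\section{Preliminary Results}\label{s:prelim}

This section collects resolvent identities, proves a weak local law, and describes how the resolvent depends on one row. We fix $\kappa\in(0,1)$ and consider $z=E+i\eta$ with $|E|\le2-\kappa$ and $\eta>0$. Our two small parameters are
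\[
\delta=\frac1{N\eta},\qquad \eps=\frac{\sigma_N^2}{N}=N\,\E\min(h^4,1).
\]
Note that $c/N\le\eps\le1$ and $\eps\to0$.

\subsection{Resolvent identities}

Let $G=(H_N-z)^{-1}$ and $m_N=N^{-1}\Tr G$. Let $\hG$ be the resolvent of the minor obtained by deleting the first row and column. We put $\widehat m=N^{-1}\Tr\hG$ and adopt the convention $\hG_{11}=0$. We write $\E_1$ and $\Pbb_1$ for expectation and probability given the minor, and
\[
Y^\circ=Y-\E_1Y .
\]
With $\bh=(h_j)_{j\ge2}=(H_{1j})_{j\ge2}$, the Schur complement formula gives
\[
G_{11}=-\frac1\zeta,\qquad \zeta=z-H_{11}+\Qd+\Qo,\qquad \Qd=\sum_jh_j^2\hG_{jj},\qquad \Qo=\sum_{j\ne k}h_jh_k\hG_{jk},
\]
as well as $G_{jj}-\hG_{jj}=G_{11}(\hG\bh)_j^2$ for $j\ge2$. Since $\im\zeta=\eta(1+\|\hG\bh\|^2)$, it follows that
\begin{equation}\label{eq:rank}
\frac1N\sum_{j=1}^N|G_{jj}-\hG_{jj}|\le\delta,\qquad N(m_N-\widehat m)=\partial_z\log G_{11}.
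\end{equation}
In particular $|\partial_z\log G_{11}|\le1/\eta$, and so
\begin{equation}\label{eq:monotone}
|G_{11}(E+i\eta)|\le t\,|G_{11}(E+it\eta)|,\qquad t\ge1 .
\end{equation}
The Ward identity $\sum_k|\hG_{jk}|^2=\eta^{-1}\im\hG_{jj}$ yields
\begin{equation}\label{eq:ward}
\E_1|\Qo|^2\le2\delta\im\widehat m,\qquad \E_1|(\hG\bh)_j|^2=\delta\im\hG_{jj}.
\end{equation}

\subsection{A weak local law}

\begin{lemma}\label{lem:smallball}
For every $\gamma>0$ there are $c,C>0$ with the following property. If $A\ge0$ is a deterministic real symmetric matrix with $\Tr A\ge\gamma N$ and $\|A\|\le1/\eta$, then $\Pbb(\bh^\top A\bh\le c)\le Ce^{-cN\eta}$.
\end{lemma}

\begin{proof}
For an independent copy $\bh'$, we have $\Pbb(\|A^{1/2}\bh\|\le r)^2\le\Pbb(\|A^{1/2}(\bh-\bh')\|\le2r)$. The vector $\sqrt N(\bh-\bh')$ has the law of $(s_jy_j)$, where the $y_j\ge0$ are i.i.d.\ and the $s_j$ are independent uniform signs. Choose $\beta>0$ with $p=\Pbb(\beta\le y_j\le1/\beta)>0$, and let $T=\{j:\beta\le y_j\le1/\beta\}$. As $0\le A_{jj}\le1/\eta$, Chernoff's bound gives $\sum_{j\in T}A_{jj}\ge p\gamma N/2$ outside an event of probability $e^{-cN\eta}$.

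Condition on such a $y$ and on the signs outside $T$. Then $F=\|A^{1/2}(\bh-\bh')\|$ is a convex function of $(s_j)_{j\in T}$ with Lipschitz constant $\beta^{-1}(N\eta)^{-1/2}$, and its second moment is at least $\beta^2p\gamma/2$. Talagrand's inequality for convex functions of independent signs (see \cite{BLM13}) gives $\Pbb(|F-\|F\|_2|>t)\le Ce^{-ct^2N\eta}$. The claim follows by taking $r$ to be a small constant.
\end{proof}

Let $\Lambda(\eta)=N^{-1}\sum_j|G_{jj}(E+i\eta)-m(E+i\eta)|$.

\begin{lemma}\label{lem:weak}
There is $c_0>0$, and for every $\tau>0$ there are $c,C>0$, such that for all $|E|\le2-\kappa$ and $\eta>0$,
\begin{equation}\label{eq:weak}
\Pbb(\Lambda(\eta)>\tau)+\Pbb(\im\zeta<c_0)\le Ce^{-cN\eta}.
\end{equation}
Moreover, $\|G_{11}\|_p\le C_p$ for all $p\ge1$ and $\eta\ge\kappa/N$.
\end{lemma}

\begin{proof}
There is $c_*>0$ such that $\im(z+m)\ge c_*$ and $|1-m^2|\ge c_*$ for all $\eta>0$, and $\im m\ge c_*$ for $\eta\le1$. We may assume that $\tau$ is small in terms of $c_*$, and that $\delta$ is small in terms of $\tau$. Let $\Theta=\Theta(\eta)=\sup_{y\ge\eta}\Lambda(y)$, and define $\widehat\Theta$ in the same way from $(\hG_{jj})_{j\ge1}$. By \eqref{eq:rank}, $|\Theta-\widehat\Theta|\le\delta$. The main step is the bound
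\begin{equation}\label{eq:gap}
\Pbb\bigl(\Theta(\eta)\le\tau,\ \Lambda(\eta)>\tau/2\bigr)\le e^{-cN\eta}.
\end{equation}
Since $\Lambda(\eta)\le2/\eta$, in proving it we may assume $\eta\le4/\tau$.

Fix a minor with $\widehat\Theta\le3\tau$. For $\eta\le y\le1$ we have $\im\widehat m(E+iy)\ge c_*/2$. Lemma~\ref{lem:smallball} with $A=\im\hG(E+iy)$ therefore gives a constant $c_0<\min(c_*,1)$, independent of $\tau$, such that
\begin{equation}\label{eq:imzeta}
\Pbb_1\bigl(\im\zeta(E+iy)<c_0\bigr)\le Ce^{-cNy},\qquad y\ge\eta .
\end{equation}
For $y>1$ this is trivial. Together with \eqref{eq:monotone}, it shows that $\E_1|G_{11}|^2\le C$. Next, truncating $\od$ at a level $T$ and using the Ward identity, we find
\[
\E_1|\Qd-\widehat m|\le2\,\E\bigl[\od^2\1_{|\od|>T}\bigr]\,\frac1N\sum_j|\hG_{jj}|+T(\delta\im\widehat m)^{1/2}.
\]
With \eqref{eq:rank} and \eqref{eq:ward}, this implies that $\E_1|\zeta-z-m_N|\to0$ as $\delta\to0$, uniformly over the minors considered. Put $\widetilde m=-1/(z+m_N)$, so that $|\widetilde m|\le2/c_*$. Then
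\[
|G_{11}-\widetilde m|\le C(1+|G_{11}|)\min(1,|\zeta-z-m_N|).
\]
By Cauchy--Schwarz, $\E_1|G_{11}-\widetilde m|\le\omega(\delta)$ for a deterministic $\omega(\delta)$ that tends to $0$ with $\delta$.

Let $\vartheta:\R\to[0,1]$ be a Lipschitz function equal to $1$ on $(-\infty,\tau]$ and to $0$ on $[2\tau,\infty)$. Set $Y_j=\vartheta(\Theta)|G_{jj}-\widetilde m|$ and $Y=N^{-1}\sum_jY_j$. All $Y_j$ vanish if $\widehat\Theta>3\tau$, so $\E_1Y_1\le\omega(\delta)$ for every minor. If $Y'$ is obtained from $Y$ by resampling the first row and column, then $|Y-Y'|\le C_\tau\delta$ by \eqref{eq:rank}. For $\lambda=1/(C_\tau\delta)$, exchangeability gives
\[
\E\bigl[Ye^{\lambda Y}\bigr]=\E\bigl[Y_1e^{\lambda Y}\bigr]\le e\,\E\bigl[Y_1e^{\lambda Y'}\bigr]\le e\,\omega(\delta)\,\E e^{\lambda Y}.
\]
By convexity of the logarithmic moment generating function, $\log\E e^{\lambda Y}\le e\lambda\omega(\delta)$. Hence $\Pbb(Y>\tau^2)\le e^{-cN\eta}$ for small $\delta$.

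On the event $\{\Theta\le\tau,\,Y\le\tau^2\}$ we have $|m_N-\widetilde m|\le\tau^2$. The identities
\[
\widetilde m-m=m\widetilde m(m_N-m),\qquad m_N-\widetilde m=(1-m\widetilde m)(m_N-m)
\]
first give $|1-m\widetilde m|\ge c_*/2$ and then $|\widetilde m-m|\le C\tau^2$, with $C$ depending only on $c_*$. So $\Lambda(\eta)\le C\tau^2\le\tau/2$, which proves \eqref{eq:gap}.

Now let $y_k=(1+\tau/4)^k\eta$ for $k\ge0$. Since $|\partial_y\Lambda|\le y^{-1}\im m_N\le y^{-1}(1+\Lambda)$, the bound $\Lambda(y_{k+1})\le\tau/2$ implies $\Lambda\le\tau$ on $[y_k,y_{k+1}]$. Thus, if $\Theta(\eta)>\tau$, there is a largest $k$ with $\Lambda(y_k)>\tau/2$, and for this $k$ we have $\Theta(y_k)\le\tau$. Summing \eqref{eq:gap} over the $y_k$ gives $\Pbb(\Theta(\eta)>\tau)\le Ce^{-cN\eta}$. With \eqref{eq:imzeta}, this proves \eqref{eq:weak}. Finally, \eqref{eq:monotone} and \eqref{eq:weak} give $\Pbb(|G_{11}|>t/c_0)\le Ce^{-ctN\eta}$ for $t\ge1$, and the moment bounds follow.
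\end{proof}

\subsection{The influence of one row}

We now restrict $z$ to
\[
\bS=\{E+i\eta:\ |E|\le2-\kappa,\ \kappa/N\le\eta\le1/\kappa\}.
\]
On this set $\im m\ge c$ and $1/N\le C\delta$. The upper bounds below are trivial for bounded $N$, so we take $N$ large. As $\kappa$ is arbitrary, an estimate on $\bS$ may also be used on a circle of radius $c\eta$ around a point of $\bS$. The minor is a rescaled Wigner matrix of size $N-1$, so the moment and tail bounds for $G_{11}$ apply to $\hG_{jj}$ as well. In particular,
\[
\Xi=1+\frac1N\sum_j|\hG_{jj}|^2
\]
has bounded moments of all orders.

We call an event \emph{negligible} if its probability is at most $Ce^{-c/\delta}$. A variable with bounded moments of all orders, restricted to a negligible event, is $O(\delta^2)$ in every $L^p$.

Let $v=N\,\E[h^2\1_{|h|\le1}]$, so that $v\to1$, and let $\zeta_*=z+v\widehat m$. The probability that some $|h_j|$ exceeds $1$ is at most $\eps$. The sum $\sum_jh_j^2\1_{|h_j|\le1}\hG_{jj}$ has conditional mean $v\widehat m$ and conditional variance at most $\eps\Xi$, and $\E H_{11}^2\le C\eps$. Therefore
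\begin{equation}\label{eq:zetastar}
\E_1\min\bigl(1,|\zeta-\zeta_*-\Qo|^2\bigr)\le C\eps\,\Xi,\qquad \E_1\min\bigl(1,|\zeta-\zeta_*|^2\bigr)\le C(\delta+\eps)\Xi .
\end{equation}

\begin{lemma}\label{lem:row}
There is $c_1>0$ such that, for $z\in\bS$,
\[
\bigl\|\E_1|G_{11}^\circ|^2\bigr\|_2\le C(\delta+\eps),\qquad \|m_N^\circ\|_2\le C\delta\sqrt{\delta+\eps},\qquad \Pbb(\im G_{11}<c_1)\le C(\delta+\eps).
\]
\end{lemma}

\begin{proof}
Let $g(\zeta)$ be either $-1/\zeta$ or $\arg(-1/\zeta)$. Choose a bounded function $\widetilde g$ on $\mathbb C$, with bounded first and second derivatives, that agrees with $g$ on $\{\im\zeta\ge c_0\}$. By Lemma~\ref{lem:weak}, $g(\zeta)-\widetilde g(\zeta)=O(\delta^2)$ in every $L^p$. Since $\zeta_*$ depends only on the minor, \eqref{eq:zetastar} gives $\|\E_1|g(\zeta)^\circ|^2\|_2\le C(\delta+\eps)$ for both choices of $g$. This proves the first bound.

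A holomorphic function $F$ satisfies
\begin{equation}\label{eq:cauchy}
F'(z)=\frac{i}{\pi r}\int_0^{2\pi}\im F(z+re^{it})\,e^{-it}\,dt .
\end{equation}
We apply this to $F=\log G_{11}$ with $r=c\eta$. In view of \eqref{eq:rank}, the estimate for $\arg G_{11}$ gives the second bound. For the third, $|\zeta_*-z-m|$ is smaller than any given constant outside a negligible event, and $-1/(z+m)=m$. The claim then follows from \eqref{eq:zetastar} and Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:cov}
Along any sequence of $N$ and $z\in\bS$ with $\delta\to0$ and $\eps/\delta\to0$,
\[
\E\bigl[G_{11}^\circ\,\overline{m_N^\circ}\bigr]=\delta^2\bigl(-i\,m|m|^2\im m+o(1)\bigr).
\]
\end{lemma}

\begin{proof}
The assumptions force $\eta\to0$ and $N\to\infty$. We first note that $|\Qo|^2/\delta$ is uniformly integrable. Indeed, replace $\od$ by a bounded centered truncation at $L^2$ distance at most $\tau$. By orthogonality this changes $\Qo$ by $O(\tau\sqrt\delta)$ in $L^2$. The new quadratic form is $O_\tau(\sqrt\delta)$ in $L^4$, by the standard moment bound for quadratic forms and the Ward identity.

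Let $g$ and $\widetilde g$ be as in the previous proof. By \eqref{eq:zetastar}, $g(\zeta)=\widetilde g(\zeta_*+\Qo)+o(\sqrt\delta)$ in $L^2$. Writing $dg$ for the real differential of $g$ at $z+m$, we have
\[
\bigl|\widetilde g(\zeta_*+\Qo)-\widetilde g(\zeta_*)-dg[\Qo]\bigr|\le C|\Qo|\min\bigl(1,|\Qo|+|\zeta_*-z-m|\bigr).
\]
The last factor tends to $0$ in probability, so the right side is $o(\sqrt\delta)$ in $L^2$. Hence, in $L^2$,
\[
G_{11}^\circ=m^2\Qo+o(\sqrt\delta),\qquad(\arg G_{11})^\circ=\im(m\Qo)+o(\sqrt\delta).
\]
These relations hold uniformly on the circle of radius $c\eta$ around $z$. Applying \eqref{eq:cauchy} to $\log G_{11}-m\Qo$, and using $m'=O(1)$, we obtain $Nm_N^\circ=m\,\partial_z\Qo+o(\sqrt\delta/\eta)$ in $L^2$. Here $\|\partial_z\Qo\|_2\le C\sqrt\delta/\eta$. Finally,
\[
\E_1\bigl[\Qo\,\overline{\partial_z\Qo}\bigr]=\frac{2}{N^2}\Tr\hG(\hG^*)^2+O(\delta\,\Xi)
=\frac{\im\widehat m-\eta\,\overline{\partial_z\widehat m}}{iN\eta^2}+O(\delta\,\Xi).
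\]
By Lemma~\ref{lem:weak}, $\E\widehat m-m\to0$ uniformly on the disc of radius $c\eta$, so $\eta\,\E\,\partial_z\widehat m\to0$ by Cauchy's estimate. Combining these facts proves the lemma.
\end{proof}

\section{Fluctuations of the Resolvent}\label{s:resolvent}

In Section~\ref{s:sce} we derive a self-consistent equation whose error is of order
\[
\Delta=\sqrt{\delta(\delta+\eps)} .
\]
We use it to bound the fluctuations of $\Tr G$ from above in Section~\ref{s:upper} and from below in Section~\ref{s:lower}.

\subsection{The self-consistent equation}\label{s:sce}

For $t>0$ and $\im\xi\ge0$, define
\[
f_t(\xi)=\frac{N}{it}\,\E\bigl[e^{ith^2\xi}-1\bigr],\qquad f_0(\xi)=\xi .
\]
Each $f_t$ is $1$-Lipschitz and vanishes at $0$. Set
\[
M(t)=\frac1N\sum_jf_t(G_{jj}),\qquad \widehat M(t)=\frac1N\sum_jf_t(\hG_{jj}).
\]
Then $M(0)=m_N$, and $|M(t)-\widehat M(t)|\le\delta$ by \eqref{eq:rank}.

Let $\mathsf j(x)=J_1(2\sqrt x)/\sqrt x=\sum_{n\ge0}(-x)^n/(n!(n+1)!)$, where $J_1$ is the Bessel function. On $[0,\infty)$ we have $|\mathsf j|\le1$. Integrating the series term by term gives
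\[
\frac{e^{-ir/\xi}-1}{ir}=i\int_0^\infty\mathsf j(ru)e^{iu\xi}\,du,\qquad r>0,\quad\im\xi>0 .
\]
Consequently
\begin{equation}\label{eq:bessel}
F_t(\xi):=f_t(-1/\xi)=i\int_0^\infty\cK(tu)e^{iu\xi}\,du,\qquad \cK(x)=N\,\E\bigl[h^2\,\mathsf j(xh^2)\bigr].
\end{equation}
Here $|\cK|\le1$ and $\cK(0)=1$. In particular, $|F_t^{(k)}(\xi)|\le k!\,(\im\xi)^{-k-1}$.

Let $\Omega$ be the event that at least $N/2$ of the $\hG_{jj}$ have imaginary part at least $\frac12\inf_{\bS}\im m$. It depends only on the minor, and its complement is negligible by Lemma~\ref{lem:weak}. For $j\ge2$, put
\[
\varphi_j(u)=\E_1e^{iuh_j^2\hG_{jj}},\qquad \gamma_j(u)=1-\E_1e^{-uh_j^2\im\hG_{jj}}\in[0,1].
\]
Then $|\varphi_j|\le1-\gamma_j$ and $\sum_j(\varphi_j(u)-1)=iu\widehat M(u)$. There is a constant $0<c_2\le\frac12\inf_{\bS}\im m$ such that, on $\Omega$,
\begin{equation}\label{eq:decay}
\sum_j\gamma_j(u)\ge c_2\min(u,N),\qquad\text{and hence}\qquad\im\widehat M(u)\ge c_2\quad\text{for }0<u\le N .
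\end{equation}
Let $\Pi$ be the nearest point projection onto $\{\im\xi\ge c_2\}$, and define
\[
\Phi[M](t)=i\int_0^\infty\cK(tu)\,e^{iu(z+\Pi M(u))}\,du,\qquad S(t)=M(t)-\Phi[M](t).
\]
The map $\Phi$ is bounded, and for any two functions $M_1,M_2$,
\begin{equation}\label{eq:philip}
|\Phi[M_1](t)-\Phi[M_2](t)|\le\int_0^\infty ue^{-c_2u}|M_1(u)-M_2(u)|\,du .
\end{equation}

\begin{lemma}\label{lem:bias}
Uniformly in $t\ge0$ and $z\in\bS$, we have $\|\E_1f_t(G_{11})-\Phi[M](t)\|_2\le C\Delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:philip} we may replace $M$ by $\widehat M$. Both terms have bounded moments, so we may also work on $\Omega$. Let $\zeta_0=z+\Qd$ and $q=\Qo-H_{11}$. Then $f_t(G_{11})=F_t(\zeta_0+q)$ and $\E_1|q|^2\le C\delta\,\Xi$. By \eqref{eq:decay},
\[
\E_1e^{-u\im\zeta_0}\le\rho(u):=e^{-u\eta-c_2\min(u,N)} .
\]
Since $\eta\ge\kappa/N$, we have $\int_0^\infty u^p\rho(u)\,du\le C_p$ and $\int_N^\infty\rho(u)\,du\le C/N$. It follows that all conditional negative moments of $\im\zeta_0$ are bounded, and that $\Pbb_1(\im\zeta_0<c_2/2)\le e^{-c_2N/2}$.

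We first bound the Taylor remainder $\mathcal R=F_t(\zeta)-F_t(\zeta_0)-F_t'(\zeta_0)q$. If $\im\zeta\ge c_0$ and $\im\zeta_0\ge c_2/2$, then $|\mathcal R|\le C|q|^2$. On the remaining event, which is negligible, we use
\[
|\mathcal R|\le|G_{11}|+(\im\zeta_0)^{-1}+(\im\zeta_0)^{-4}+|q|^2 .
\]
Thus $\|\1_\Omega\E_1\mathcal R\|_2\le C\delta$.

In the linear term, $H_{11}$ contributes nothing, as it is centered and independent of $\zeta_0$. Furthermore,
\[
\E_1\bigl[e^{iu\zeta_0}\Qo\bigr]=e^{iuz}\sum_{j\ne k}\hG_{jk}\,\nu_j\nu_k\prod_{l\ne j,k}\varphi_l(u),\qquad \nu_j=\E_1\bigl[h_j(e^{iuh_j^2\hG_{jj}}-1)\bigr].
\]
By Cauchy--Schwarz,
\[
|\nu_j|\le(2+u|\hG_{jj}|)\,\E\bigl[|h|\min(h^2,1)\bigr]\le(2+u|\hG_{jj}|)\frac{\sqrt\eps}{N}.
\]
The Hilbert--Schmidt norm of $\hG$ is $N(\delta\im\widehat m)^{1/2}$. Therefore
\[
\bigl|\E_1[e^{iu\zeta_0}\Qo]\bigr|\le C\rho(u)\,\|\hG\|_{\mathrm{HS}}\sum_j|\nu_j|^2\le C\rho(u)(1+u^2)\,\Xi^{3/2}\eps\sqrt\delta .
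\]
By \eqref{eq:bessel}, this gives $\|\1_\Omega\E_1[F_t'(\zeta_0)q]\|_2\le C\eps\sqrt\delta\le C\Delta$.

For the main term, $\E_1e^{iu\zeta_0}=e^{iuz}\prod_j\varphi_j(u)$. Both $|\varphi_j|$ and $|e^{\varphi_j-1}|$ are at most $e^{-\gamma_j}$, and $|\varphi_j-e^{\varphi_j-1}|\le|\varphi_j-1|^2\le u^2|\hG_{jj}|^2/N^2$. Telescoping the product, we get
\[
\bigl|\E_1e^{iu\zeta_0}-e^{iu(z+\widehat M(u))}\bigr|\le C\rho(u)u^2\,\Xi/N .
\]
By \eqref{eq:decay}, inserting $\Pi$ affects only the range $u>N$, which contributes $O(1/N)$. So $|\E_1F_t(\zeta_0)-\Phi[\widehat M](t)|\le C\Xi/N$, and the proof is complete.
\end{proof}

Let $\beta(t)=\sqrt{t+1/t}$ for $t>0$, and $\beta(0)=1$.

\begin{lemma}\label{lem:Mrow}
For $t\ge0$ and $z\in\bS$, we have $\|M(t)^\circ\|_2+\|S(t)^\circ\|_2\le C\beta(t)\,\delta\sqrt{\delta+\eps}$.
\end{lemma}

\begin{proof}
The bound for $S$ follows from the bound for $M$, by applying \eqref{eq:philip} to $M$ and $\E_1M$. The bound for $M(0)$ is in Lemma~\ref{lem:row}. Let $t>0$, and write $f_t(\xi)=v\xi+g_t(\xi)$, so that $g_t$ is $2$-Lipschitz. Up to a function of the minor, $M(t)$ equals
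\[
v\,m_N+\frac1Ng_t(G_{11})+\frac1N\sum_{j\ge2}\bigl(g_t(G_{jj})-g_t(\hG_{jj})\bigr).
\]
Lemma~\ref{lem:row} controls the conditional fluctuations of the first two terms. For the third, let $d_j=G_{jj}-\hG_{jj}$, and write $|g_t(G_{jj})-g_t(\hG_{jj})|=\ell_j|d_j|$, where $0\le\ell_j\le2$ and $\ell_j=0$ if $d_j=0$. By Cauchy--Schwarz and \eqref{eq:rank}, the second moment of the third term is at most $\delta\,\E[\ell_2^2|d_2|]$. It therefore suffices to show that
\begin{equation}\label{eq:slope}
\E\bigl[\ell_2|d_2|\bigr]\le C(t+1/t)\,\delta(\delta+\eps).
\end{equation}

Since $d_2$ has bounded moments, we may discard a negligible event and assume that $G_{11}$, $G_{22}$ and $\hG_{22}$ are bounded by a constant. Split the expectation defining $g_t$ according to whether $|h|\le1$ or $|h|>1$. The first part has derivative $N\E[h^2(e^{ith^2\xi}-1)\1_{|h|\le1}]$, which is at most $t|\xi|\eps$ in modulus. The second part is holomorphic and bounded by $2\eps/t$ on the upper half-plane. Its difference quotient between $\xi$ and any other point is thus at most $C\eps/(t\im\xi)$. Hence
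\[
\ell_2|d_2|\le C\Bigl(\eps(t+1/t)+\1_{\{\im\hG_{22}<c_1\}}\Bigr)|(\hG\bh)_2|^2 .
\]
The factor in parentheses depends only on the minor. Now \eqref{eq:slope} follows from \eqref{eq:ward} and the last bound of Lemma~\ref{lem:row}, applied to the minor.
\end{proof}

\begin{proposition}\label{prop:sce}
Let $z\in\bS$ and $t\ge0$. Then $\|S(t)\|_2\le C\beta(t)\Delta$. Moreover, if $Y$ is a square integrable function of $H_N$ that is invariant under conjugation by permutation matrices, then
\begin{equation}\label{eq:stein}
\bigl|\E[G_{11}^\circ\,\overline{Y^\circ}]\bigr|\le C\Delta\|Y\|_2 .
\end{equation}
\end{proposition}

\begin{proof}
By exchangeability and Lemma~\ref{lem:bias},
\begin{equation}\label{eq:key}
\E[S(t)\overline Y]=\E\bigl[(f_t(G_{11})-\Phi[M](t))\overline Y\bigr]=\E\bigl[f_t(G_{11})^\circ\,\overline{Y^\circ}\bigr]+O(\Delta\|Y\|_2).
\end{equation}
As $f_t$ is $1$-Lipschitz, $\|f_t(G_{11})^\circ\|_2\le\|G_{11}^\circ\|_2\le C\sqrt{\delta+\eps}$. Taking $Y=S(t)$ and using Lemma~\ref{lem:Mrow}, we get
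\[
\|S(t)\|_2^2\le C\beta(t)\Delta^2+C\Delta\|S(t)\|_2 .
\]
This gives the first claim. Inserting it into \eqref{eq:key} with $t=0$ gives the second.
\end{proof}

\subsection{The upper bound}\label{s:upper}

\begin{proposition}\label{prop:upper}
For $|E|\le2-\kappa$ and $0<\eta\le1$, we have $\Var\Tr G(z)\le C(\eta^{-2}+\sigma_N^2\eta^{-1})$.
\end{proposition}

\begin{proof}
If $\eta<1/N$, then $\|\Tr G\|_2\le N\|G_{11}\|_2\le C/\eta$ by \eqref{eq:monotone} and Lemma~\ref{lem:weak}. So let $z\in\bS$. Denote by primes the quantities attached to an independent copy of $H_N$, and put $D=M-M'$ and $T=S-S'$. We must show that $\|D(0)\|_2\le C\Delta$. After discarding a negligible event, we may assume that $\Lambda,\Lambda'\le\tau$, for a small constant $\tau$ chosen below.

The function $\omega_N(u)=\E[\od^2\min(2,u\od^2/N)]$ is bounded by $2$ and tends to $0$ locally uniformly. From the definitions,
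\[
|f_u(m)-m|\le\omega_N(u),\qquad|\cK(u)-1|\le C\omega_N(u).
\]
In particular, $M(u)$ and $M'(u)$ lie within $\tau+\omega_N(u)$ of $m$. Let $\mathcal A_0(u)=-ue^{iu(z+m)}$, and note that $\int_0^\infty\mathcal A_0=m^2$. Subtracting the two equations gives
\begin{equation}\label{eq:linear}
D(t)=T(t)+\int_0^\infty\cK(tu)\mathcal A(u)D(u)\,du,\qquad
\mathcal A(u)=i\,\frac{e^{iu(z+\Pi M(u))}-e^{iu(z+\Pi M'(u))}}{D(u)},
\end{equation}
where we set $\mathcal A(u)=\mathcal A_0(u)$ if $D(u)=0$. We always have $|\mathcal A(u)|\le ue^{-c_2u}$. If $\tau+\omega_N(u)\le c_2$, then $\Pi$ fixes $M(u)$ and $M'(u)$, and $\mathcal A(u)$ is a difference quotient of $\xi\mapsto ie^{iu(z+\xi)}$ near $m$. Hence, for all $u$,
\[
|\mathcal A(u)-\mathcal A_0(u)|\le Ce^{-c_2u/2}(\tau+\omega_N(u)).
\]

Let $\|D\|_*=\int_0^\infty e^{-c_2u/4}|D(u)|\,du$, which is finite because $|D|\le2/\eta$. Subtract from \eqref{eq:linear} the same equation at $t=0$. Since $\cK\to1$ boundedly and locally uniformly, we obtain
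\[
\|D-D(0)\|_*\le\|T\|_*+C|T(0)|+o(1)\|D\|_* ,
\]
with a deterministic $o(1)$ as $N\to\infty$. The equation at $t=0$ reads
\[
(1-m^2)D(0)=T(0)+\int_0^\infty\mathcal A_0(u)\bigl(D(u)-D(0)\bigr)du+\int_0^\infty\bigl(\mathcal A(u)-\mathcal A_0(u)\bigr)D(u)\,du .
\]
As $|1-m^2|\ge c$, the last two displays give
\[
|D(0)|+\|D\|_*\le C\bigl(|T(0)|+\|T\|_*\bigr)+(C\tau+o(1))\|D\|_* .
\]
For small $\tau$ and large $N$, the last term can be absorbed on the left. The function $e^{-c_2t/4}\beta(t)$ is integrable, so Proposition~\ref{prop:sce} gives $\|D(0)\|_2\le C\Delta$.
\end{proof}

\subsection{The lower bound}\label{s:lower}

\begin{proposition}\label{prop:lower}
There is $K_0\ge1$ such that, whenever $|E|\le2-\kappa$ and $K_0/N\le\eta\le1/(K_0\sigma_N^2)$,
\[
\Pbb\Bigl(|\Tr G(z)-\E\Tr G(z)|\ge\frac1{K_0\eta}\Bigr)\ge\frac1{K_0}.
\]
\end{proposition}

\begin{proof}
Suppose not. Then there is a sequence of $N$ and $z$ with $\delta\to0$ and $\eps/\delta=\sigma_N^2\eta\to0$, along which $Y_0=(m_N-\E m_N)/\delta$ tends to $0$ in probability. Let $Y$ be the nearest point projection of $Y_0$ onto the disc of radius $3$ about $0$. Then $\|Y\|_2\to0$ and $\Delta\le C\delta$, so \eqref{eq:stein} gives $\E[G_{11}^\circ\overline{Y^\circ}]=o(\delta)$.

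The event $B=\{|\widehat m-\E m_N|>2\delta\}$ depends only on the minor. By \eqref{eq:rank}, $\Pbb(B)\le\Pbb(|Y_0|>1)\to0$, and outside $B$ we have $Y=Y_0$ for every value of the first row. Since $Y-Y_0$ is a $2$-Lipschitz function of $Y_0$, Lemma~\ref{lem:row} gives
\[
\bigl|\E\bigl[G_{11}^\circ\,\overline{(Y-Y_0)^\circ}\bigr]\bigr|\le2\,\|\1_BG_{11}^\circ\|_2\,\|Y_0^\circ\|_2\le C\,\Pbb(B)^{1/4}\delta=o(\delta).
\]
It follows that $\E[G_{11}^\circ\overline{m_N^\circ}]=o(\delta^2)$, which contradicts Lemma~\ref{lem:cov}.
\end{proof}

\section{The Tightness Criterion}\label{s:criterion}

We now transfer the resolvent estimates to the real axis and prove Theorem~\ref{thm:criterion}. For $\im z>0$, let
\[
\cL_N(z)=\Tr\log(H_N-z)-\E\Tr\log(H_N-z),
\]
so that $\cL_N'=-(\Tr G-\E\Tr G)$. By scaling, the $L^2(\R)$ distance between $\log(\lambda-\cdot-iy)$ and its boundary value is $C\sqrt y$ for every real $\lambda$. Hence, for every realization of $H_N$,
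\begin{equation}\label{eq:boundary}
\cL_N(\cdot+iy)\longrightarrow X_N^{\log}-i\pi X_N^{\cnt}\qquad\text{in }L^2(I)\text{ as }y\downarrow0 .
\end{equation}
We use this limit to define $\cL_N$ on $I$.

\subsection{Preliminary estimates}

Away from the real axis, we compare $\cL_N$ with the sum of independent variables
\[
Z_N(z)=\sum_{i<j}\bigl(\psi(H_{ij}^2,z)-\E\psi(H_{ij}^2,z)\bigr).
\]
For $z\in I+i[0,1]$ we have $|1-rm^2|\asymp1+r$, and therefore
\begin{equation}\label{eq:psibounds}
|\psi(r,z)|\le C\log(1+r),\qquad|\im\psi(r,z)|+|\partial_z\psi(r,z)|\le C\min(r,1).
\end{equation}
These two bounds account for the two normalizations in \eqref{eq:sigma}.

\begin{lemma}\label{lem:macro}
For fixed $z=E+i\eta$ with $|E|<2$ and $\eta>0$,
\[
\E|\cL_N(z)-Z_N(z)|^2\le C(\eta^{-2}+\eta^{-4})+o(\sigma_N^2)
\]
as $N\to\infty$, where $C$ does not depend on $z$.
\end{lemma}

\begin{proof}
By the Efron--Stein inequality \cite{BLM13}, the left side is at most the sum, over $i\le j$, of the mean squared change in $\cL_N(z)-Z_N(z)$ caused by setting $H_{ij}=H_{ji}=0$. For $i=j$ this change is at most $|H_{ii}|/\eta$, so the diagonal contributes at most $C\eta^{-2}$.

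Consider the entry $h=H_{12}$. Let $B$ be the upper left $2\times2$ block of the resolvent after this entry has been set to $0$, and let $A=B^{-1}$. Both matrices are independent of $h$. By the Schur complement formula, $A$ lies in the convex set of complex symmetric matrices with $\im A\le-\eta$, and $\E\|A\|\le C_z$. The matrix $A_0=m^{-1}\mathrm{Id}$ lies in the same set. With $\sJ=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, restoring the entry changes $\cL_N(z)$ by
\[
\Gamma(A)=\int_0^h\Tr\bigl[\sJ(A+r\sJ)^{-1}\bigr]dr=\Tr\log(A+h\sJ)-\Tr\log A ,
\]
and it changes $Z_N(z)$ by $\psi(h^2,z)=\Gamma(A_0)$.

On our convex set, $\|(A+r\sJ)^{-1}\|\le1/\eta$ for all real $r$. Let $\Upsilon=\|A-A_0\|$. The function
\[
\Gamma(A)-2h(A^{-1})_{12}=-\int_0^hr\Tr\bigl[\sJ(A+r\sJ)^{-1}\sJ A^{-1}\bigr]dr
\]
is bounded by $C_zh^2$ and is $C_zh^2$-Lipschitz in $A$. We use this for $|h|\le1$. For $|h|>1$, we use that $\Gamma$ is $C_z$-Lipschitz, that $|\im\Gamma|\le2\pi$, and that
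\[
\left|\frac{\det(A+r\sJ)}{\det(A_0+r\sJ)}\right|^{\pm1}\le(1+\Upsilon/\eta)^2,\qquad r\in\{0,h\}.
\]
In both cases,
\begin{equation}\label{eq:gamma}
|\Gamma(A)-\Gamma(A_0)|\le2|hB_{12}|+C_z\min(h^2,1)\log(1+\Upsilon).
\end{equation}

The block $B$ differs from the corresponding block of $G$ by at most $|h|/\eta^2$. By exchangeability, $\E|G_{12}|^2\le\eta^{-2}/(N-1)$, and so $\E|B_{12}|^2\le C(\eta^{-2}+\eta^{-4})/N$. Lemma~\ref{lem:weak} gives $\E|G_{11}-m|\to0$. Thus $B\to m\,\mathrm{Id}$ and $\Upsilon\to0$ in probability. Since $\E\Upsilon$ is bounded, $\E\log^2(1+\Upsilon)\to0$. It remains to square \eqref{eq:gamma}, take expectations, and multiply by the number of pairs.
\end{proof}

Put $z_0=a+i$. Lemma~\ref{lem:macro} and \eqref{eq:psibounds} give
\begin{equation}\label{eq:base}
\|\re\cL_N(z_0)\|_2\le C\sigma_N^{\log},\qquad\|\im\cL_N(z_0)\|_2\le C\sigma_N^{\cnt}.
\end{equation}
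Integrating the bound of Proposition~\ref{prop:upper}, first horizontally and then vertically, we get
\begin{equation}\label{eq:pointwise}
\|\cL_N(E+iy)-\cL_N(z_0)\|_2\le C\sigma_N\log(2/y),\qquad E\in I,\quad0<y\le1 .
\end{equation}
Below the eigenvalue spacing we need an averaged bound.

\begin{lemma}\label{lem:submicro}
For $0<\eta\le1/N$, we have $\int_I\E|\cL_N'(E+i\eta)|^2\,dE\le CN/\eta$.
\end{lemma}

\begin{proof}
Let $J\subset(-2,2)$ be a compact interval containing $I$ in its interior. The eigenvalues outside $J$ contribute $O(N)$ to $\Tr G$, and $N^2\le N/\eta$. For the others,
\[
\int_\R\Bigl|\sum_{\lambda_j\in J}\frac1{\lambda_j-E-i\eta}\Bigr|^2dE=\sum_{\lambda_j,\lambda_k\in J}\frac{4\pi\eta}{(\lambda_j-\lambda_k)^2+4\eta^2}
\le\frac C\eta\sum_{\lambda_j,\lambda_k\in J}\frac1{1+N^2(\lambda_j-\lambda_k)^2}.
\]
Divide $J$ into $N$ equal intervals, with midpoints $E_p$ and eigenvalue counts $n_p$. The last sum is at most $C\sum_pn_p^2$. Since $n_p\le C\im m_N(E_p+i/N)$, Lemma~\ref{lem:weak} gives $\E n_p^2\le C$.
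\end{proof}

\subsection{Uniform Sobolev bounds}

\begin{lemma}\label{lem:dyadic}
For all $N\ge2$ and $K\ge1$,
\[
\sum_{K\le k<2K}\E\ip{X_N^\star}{e_k}^2\le C\min\Bigl(1,\frac NK\Bigr)+C(\sigma_N^\star)^2\,\frac{\log^2(2K)}{K}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:base} and the bound $|\ip{1}{e_k}|\le C/k$, it suffices to estimate the coefficients of $\mathcal U=\cL_N-\cL_N(z_0)$. Let $\eta=1/K$ and $K\le k<2K$. The entire functions $e_k$ and $\mu_k^{-1/2}e_k'$ are uniformly bounded on $I+i[0,\eta]$. By \eqref{eq:boundary} and Cauchy's theorem, we may move the integral over $I$ to the other three sides of this rectangle. On the top side we integrate by parts, using $e_k=-\mu_k^{-1}e_k''$. This gives
\[
\ip{\mathcal U}{e_k}=\frac1{\mu_k}\int_I\cL_N'(E+i\eta)\,e_k'(E+i\eta)\,dE+\mathcal E_k,
\]
where
\[
|\mathcal E_k|\le C\sum_{x\in\{a,b\}}\Bigl(\eta\,|\mathcal U(x+i\eta)|+\int_0^\eta|\mathcal U(x+iy)|\,dy\Bigr).
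\]
By \eqref{eq:pointwise}, $\|\mathcal E_k\|_2\le C\sigma_NK^{-1}\log(2K)$. The function $\mu_k^{-1/2}e_k'(\cdot+i\eta)$ is a linear combination, with bounded coefficients, of $e_k$ and $\mu_k^{-1/2}e_k'$. Each of these two families is orthonormal in $L^2(I)$, so Bessel's inequality gives
\[
\sum_{K\le k<2K}\E|\ip{\mathcal U}{e_k}|^2\le\frac C{K^2}\int_I\E|\cL_N'(E+i/K)|^2\,dE+C\sigma_N^2\,\frac{\log^2(2K)}K .
\]
We conclude with Proposition~\ref{prop:upper} if $K\le N$, and with Lemma~\ref{lem:submicro} if $K>N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $u=X_N^\star/\sigma_N^\star$ and $u_k=\ip{u}{e_k}$. We write $o_K(1)$ for a deterministic quantity that tends to $0$ as $K\to\infty$, uniformly in $N$.

\emph{Sufficiency.} By Lemma~\ref{lem:dyadic} and \eqref{eq:admissible},
\[
\E\sum_{k\ge K}w_ku_k^2\le\frac C{(\sigma_N^\star)^2}\sum_{k\ge K}\frac{w_k}k\min\Bigl(1,\frac Nk\Bigr)+o_K(1).
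\]
For each fixed $N$, the right side tends to $0$ as $K\to\infty$. Moreover, \eqref{eq:admissible} gives
\[
\sum_{k>N}\frac{Nw_k}{k^2}\le Cw_N\le C\sum_{N/2\le k\le N}\frac{w_k}k .
\]
Hence \eqref{eq:criterion} implies that $\sup_N\E\sum_{k\ge K}w_ku_k^2\to0$. Each $u_k$ is also bounded in $L^2$, uniformly in $N$. These two properties imply tightness in the Hilbert space $H_w(I)$.

\emph{Necessity.} Assume that $u$ is tight. We first recover $\cL_N'$ from $u$, up to a smooth error. Let $U=\re\cL_N/\sigma_N^\star$ if $\star=\log$, and $U=-\im\cL_N/(\pi\sigma_N^\star)$ if $\star=\cnt$. This function is harmonic, and $|\cL_N'|\le\pi\sigma_N^\star|\nabla U|$ by the Cauchy--Riemann equations. On the rectangle $\mathcal Q=(a,b)+i(0,1)$, write
\[
U=U_0+R,\qquad U_0(E+iy)=\sum_{k\ge1}u_ke_k(E)e^{-\sqrt{\mu_k}\,y}.
\]
By \eqref{eq:base} and \eqref{eq:pointwise}, $\E\|U\|_{L^2(\mathcal Q)}^2\le C$. By Lemma~\ref{lem:dyadic}, $\E\|U_0\|_{L^2(\mathcal Q)}^2\le C\sum_kk^{-1}\E u_k^2\le C$.

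The harmonic function $R$ tends to $0$ in $L^2(I)$ as $y\downarrow0$, by \eqref{eq:boundary}. Its odd extension is therefore harmonic on $(a,b)+i(-1,1)$, as one sees by mollifying in $E$ and applying the Schwarz reflection principle. Let $I'$ be the closed middle third of $I$. The interior gradient estimate shows that
\[
R^*=\sup_{I'+i(0,1/2]}|\nabla R|\qquad\text{satisfies}\qquad\|R^*\|_2\le C .
\]

Let $K\ge2$, and let $\mathcal D$ be the set of powers of two in $[\max(K,K_0\sigma_N^2),\,N/K_0]$, with $K_0$ from Proposition~\ref{prop:lower}. As $\sigma_N^2=o(N)$, this set is nonempty for large $N$. Define
\[
W=\sum_{n\in\mathcal D}w_n,\qquad\mathcal T=\sum_{n\in\mathcal D}w_n\int_{I'}\min\bigl(1,\,n^{-2}|\cL_N'(E+i/n)|^2\bigr)\,dE .
\]
Proposition~\ref{prop:lower} gives $\E\mathcal T\ge cW$, while $\mathcal T\le CW$ always. Hence there is $p>0$, independent of $K$ and $N$, such that
\begin{equation}\label{eq:Tlower}
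\Pbb(\mathcal T\ge pW)\ge p .
\end{equation}

On the other hand, $\int_I|\nabla U_0(E+iy)|^2dE=2\sum_k\mu_ke^{-2\sqrt{\mu_k}\,y}u_k^2$. With $n$ ranging over powers of two, it follows that
\begin{equation}\label{eq:Tupper}
\frac{\mathcal T}{(\sigma_N^\star)^2}\le C\sum_{k\ge1}q_{K,k}\,w_ku_k^2+C(R^*)^2\sum_{n\ge K}\frac{w_n}{n^2},\qquad
q_{K,k}=\sum_{n\ge K}\frac{w_n}{w_k}\,\frac{k^2}{n^2}\,e^{-2\sqrt{\mu_k}/n}.
\end{equation}
By \eqref{eq:admissible}, the numbers $q_{K,k}$ are uniformly bounded, and $q_{K,k}\to0$ as $K\to\infty$ for each $k$. So the first term on the right of \eqref{eq:Tupper} tends to $0$ uniformly for $u$ in any compact subset of $H_w(I)$.

Choose a compact set $\mathcal C\subset H_w(I)$ and a constant $C_1$ such that $\Pbb(u\in\mathcal C,\ R^*\le C_1)>1-p$ for all $N$. This event intersects the one in \eqref{eq:Tlower}. Evaluating \eqref{eq:Tupper} on the intersection gives the deterministic bound
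\[
W\le o_K(1)(\sigma_N^\star)^2 .
\]
Finally, every $k$ between $\max(K,K_0\sigma_N^2)$ and $N$ is within a factor $2K_0$ of an element of $\mathcal D$. For large $N$ we thus have
\[
\sum_{K\le k\le N}\frac{w_k}k\le K_0\sigma_N^2\sup_{k\ge K}\frac{w_k}k+CW\le o_K(1)(\sigma_N^\star)^2,
\]
which is \eqref{eq:criterion}. The statements about $H^s(I)$ follow by taking $w_k=(1+\mu_k)^s\asymp k^{2s}$.
\end{proof}

\section{The Limiting Fields}

It remains to identify the limits, and to show that the fourth moment in Theorem~\ref{thm:light} is necessary.

\subsection{Preliminary estimates}

For a real function $\phi\in C^1(I)$, let $g_\phi(r)=\int_I\phi(E)\psi_\star(r,E)\,dE$.

\begin{lemma}\label{lem:iid}
Suppose that $\E\od^4=\infty$. If $\phi\in C^1(I)$ vanishes at $a$ and $b$, then
\[
\Bigl\|\ip{X_N^\star}{\phi}-\sum_{i<j}\bigl(g_\phi(H_{ij}^2)-\E g_\phi(H_{ij}^2)\bigr)\Bigr\|_2=o(\sigma_N).
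\]
\end{lemma}

\begin{proof}
Let $\mathcal W=\cL_N-Z_N$. By \eqref{eq:boundary}, analyticity, and integration by parts,
\[
\ip{\mathcal W}{\phi}=\ip{\mathcal W(\cdot+i)}{\phi}+i\int_0^1\ip{\mathcal W(\cdot+iy)}{\phi'}\,dy .
\]
Since $\sigma_N\to\infty$, Lemma~\ref{lem:macro} gives $\|\mathcal W(E+iy)\|_2=o(\sigma_N)$ for fixed $E\in I$ and $y>0$. The same lemma at $z_0$, together with \eqref{eq:psibounds} and \eqref{eq:pointwise}, gives $\|\mathcal W(E+iy)\|_2\le C\sigma_N\log(2/y)$. By dominated convergence, $\|\ip{\mathcal W}{\phi}\|_2=o(\sigma_N)$. Taking real and imaginary parts proves the claim.
\end{proof}

For finite fourth moments we use the following result of Shcherbina. It is \cite[Theorem~1]{Shc11}, in the version with the Lindeberg condition (1.11) of that paper, and with the variance written in terms of Chebyshev coefficients.

\begin{proposition}\label{prop:shch}
Let $H_N$ satisfy Assumption~\ref{ass} with $\E\dg^2=2$ and $\E\dg^4+\E\od^4<\infty$. For real $f\in H^2(\R)$, the variable $\mathcal N_N(f)$ converges in law to a centered Gaussian with variance
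\[
V(f)=\frac12\sum_{k\ge1}k\,c_k(f)^2+\frac{s_4}2c_2(f)^2,\qquad c_k(f)=\frac1\pi\int_{-\pi}^\pi f(2\cos t)\cos(kt)\,dt .
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:heavy}}\label{s:heavy}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
For each $r>0$, the quantity $N^{\alpha/2}\Pbb(h^2>r)$ converges to $\mathfrak c\,r^{-\alpha/2}$ and is bounded by $Cr^{-\alpha/2}$. Since $1<\alpha/2<2$, it follows that
\begin{equation}\label{eq:vague}
N^{\alpha/2}\,\E g(h^2)\longrightarrow\frac{\mathfrak c\,\alpha}2\int_0^\infty g(r)\,\frac{dr}{r^{1+\alpha/2}}
\end{equation}
for every continuous $g$ with $|g(r)|\le C\min(r,r^2)$. In particular, $\sigma_N^\star\asymp N^{1-\alpha/4}$.

Condition \eqref{eq:criterion} now reads $\sum_{k\le N}w_k/k=o(N^{2-\alpha/2})$. By \eqref{eq:admissible}, this is equivalent to $w_k=o(k^{2-\alpha/2})$. Theorem~\ref{thm:criterion} shows that this is necessary and sufficient for tightness. For $H^s(I)$ with $s<1/2$, the condition is $s<1-\alpha/4$. Convergence for some $s\ge1/2$ would imply convergence in $H^{1-\alpha/4}(I)$, so it is excluded as well.

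To identify the limit, let $\phi$ be a finite linear combination of the $e_k$. By \eqref{eq:psibounds}, $|g_\phi(r)|\le C\log(1+r)$. So $\E g_\phi(h^2)=O(1/N)$, and \eqref{eq:vague} applies to $g_\phi^2$ and to $g_\phi^4$. After division by $N^{1-\alpha/4}$, the sum in Lemma~\ref{lem:iid} has variance converging to
\[
\frac{\mathfrak c\,\alpha}4\int_0^\infty g_\phi(r)^2\,\frac{dr}{r^{1+\alpha/2}},
\]
and the fourth moments of its terms add up to $O(N^{\alpha/2-2})$. Lyapunov's theorem and Lemma~\ref{lem:iid} show that any finite set of coefficients of $N^{\alpha/4-1}X_N^\star$ converges jointly to the corresponding coefficients of the Gaussian field with kernel \eqref{eq:heavykernel}. Together with tightness, this proves convergence.

For the last assertion, $m$ continues analytically across $(-2,2)$ with positive imaginary part. Thus $z\mapsto\psi(\cdot,z)$ is holomorphic near $(-2,2)$, with values in $L^2(r^{-1-\alpha/2}dr)$. Its integral against a real white noise of intensity $\frac{\mathfrak c\alpha}4r^{-1-\alpha/2}dr$ therefore has a holomorphic version. The two limits are the real part of this function and $-1/\pi$ times its imaginary part.
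\end{proof}

\subsection{Proof of Theorem~\ref{thm:light}}\label{s:light}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
Suppose first that $\E\od^4<\infty$. Then $\sigma_N^\star\asymp1$, and by Theorem~\ref{thm:criterion} the sequence $X_N^\star$ is tight in $H_w(I)$ if and only if $\sum w_k/k<\infty$. We now identify the limit.

Let $\phi\in C_c^\infty((a,b))$. Then $\ip{X_N^\star}{\phi}=\mathcal N_N(f)$, where $f(x)=\int\phi(E)\log|x-E|\,dE$ if $\star=\log$, and $f(x)=\int_x^\infty\phi$ if $\star=\cnt$. For $T\ge1$ define, in the two cases respectively,
\[
f^T(x)=f(x)-\Bigl(\int\phi\Bigr)\re\log(x-iT),\qquad f^T(x)=f(x)+\frac1\pi\Bigl(\int\phi\Bigr)\im\log(x-iT).
\]
The function $f^T$ is smooth, and it is $O(1/|x|)$ at infinity together with its derivatives. So Proposition~\ref{prop:shch} applies to it. As $T\to\infty$, the derivative of $f^T-f$ tends to $0$ uniformly on $[-2,2]$, and hence $V(f^T)\to V(f)$. Moreover, $|\psi(r,iT)|\le r/T^2$, so Lemma~\ref{lem:macro} gives
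\[
\limsup_{N\to\infty}\|\mathcal N_N(f-f^T)\|_2\le C\limsup_{N\to\infty}\|\cL_N(iT)\|_2\le C/T .
\]
Thus $\ip{X_N^\star}{\phi}$ converges to a centered Gaussian with variance $V(f)$. The deterministic computation in \cite[Section~4]{CL26} shows that $V(f)=\iint\phi(E)K_\star(E,E')\phi(E')\,dE\,dE'$.

The sequence $X_N^\star$ is tight in $H^{-1}(I)$. The space $C_c^\infty((a,b))$ is dense in the dual of $H^{-1}(I)$, and the quadratic form of $K_\star$ is continuous on that dual. Hence $X_N^\star$ converges in $H^{-1}(I)$ to the Gaussian field with kernel $K_\star$. In particular its coefficients converge jointly, so it converges in every $H_w(I)$ in which it is tight.

Now suppose that $\E\od^4=\infty$, and assume for a contradiction that $X_N^\star$ is tight in $H_w(I)$. A function $\phi\in C_c^\infty((a,b))$ has rapidly decaying coefficients, so it defines a continuous functional on $H_w(I)$. Since $\sigma_N\to\infty$, the sum in Lemma~\ref{lem:iid}, divided by $\sigma_N$, tends to $0$ in probability. Let $h'$ be an independent copy of $h$, and put $Y=g_\phi(h^2)-g_\phi(h'^2)$. Taking the squared modulus of the characteristic function of the sum, we find that
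\[
N^2\,\E\bigl[1-\cos(tY/\sigma_N)\bigr]\longrightarrow0
\]
uniformly for $t\in[0,1]$. Integrating in $t$ gives $N^2\E\min(Y^2,\sigma_N^2)=o(\sigma_N^2)$. With probability at least $1/2$ we have $h'^2\le2/N$, and then $|g_\phi(h'^2)|\le C/N$. Therefore
\begin{equation}\label{eq:degenerate}
N^2\,\E\min\bigl(g_\phi(h^2)^2,1\bigr)=o(\sigma_N^2)\qquad\text{for every }\phi\in C_c^\infty((a,b)).
\end{equation}

Choose a nonzero $\phi\ge0$ whose support lies strictly on one side of $0$. For $E\in I$,
\[
\im\bigl(1-rm(E)^2\bigr)=rE\im m(E),\qquad|1-rm(E)^2|^2=(1+r)^2-rE^2 .
\]
If $\star=\cnt$, these identities show that $\im\psi(r,E)$ has constant sign on the support of $\phi$, and that $|g_\phi(r)|\ge c\min(r,1)$. If $\star=\log$, then $g_\phi(r)\to\infty$ as $r\to\infty$, while
\[
|g_{\phi'}(r)|=\Bigl|\int_I\phi(E)\,\frac{rE}{(1+r)^2-rE^2}\,dE\Bigr|\ge\frac{c\,r}{(1+r)^2}.
\]
In either case,
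\[
\min\bigl(g_\phi(r)^2,1\bigr)+\min\bigl(g_{\phi'}(r)^2,1\bigr)\ge c\min(r^2,1),\qquad r\ge0 .
\]
Applying \eqref{eq:degenerate} to $\phi$ and to $\phi'$ gives $\sigma_N^2=o(\sigma_N^2)$, which is a contradiction.
\end{proof}

\end{document}
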